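# A Short Proof of Lin's Theorem on Nonidentifiability in Causal Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Lin (2020) makes two claims about learning causal structure over real-valued variables: some method has a maximal, dense, and open domain of convergence, and every such method succeeds at all faithful Bayes nets. This paper gives a short, self-contained proof that never constructs a faithful distribution. Its only analytic ingredient is a quadratic equation for conditional independence, which yields both openness and denseness for arbitrary distributions. The second claim is proved exactly as stated. The first, read literally, has a three-state counterexample, because the original argument uses an unstated premise. I prove it under a strictly weaker condition that is also necessary, and hence in every case in which it is true.

## 1 Introduction

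Take two variables and two candidate causal structures:

$$G_1=\{X\quad Y\}\ \text{(no edge)},\qquad G_2=\{X\to Y\}.$$

A distribution $P$ that makes $X$ and $Y$ independent fits both, so a learner that sees only IID data must fail at $(G_1,P)$ or at $(G_2,P)$. Which failure should it accept? Notice that every distribution fitting $G_1$ also fits $G_2$. A learner that succeeds throughout a neighborhood of $(G_2,P)$ therefore fails throughout a neighborhood of $(G_1,P)$. If its successes are to form an open and dense set, it has to side with the graph that fits fewer distributions.

Lin and Zhang (2020) turn this observation into a justification, for categorical variables, of the usual preference for faithful Bayes nets. Theorem 1 of Lin (2020), my subject here, extends their result to real-valued variables. The closest later work is by Boeken, Forré, and Mooij (2026). They prove that faithful distributions are open and dense among all distributions Markov to a graph. They also obtain a learner with a maximal domain and a nowhere dense set of failures for certain classes of equicontinuous densities, assuming that each graph has a faithful net in the class.

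These arguments are more involved than the theorem requires, in three respects. First, they go through the denseness of faithfulness. Lin reaches it by a chain of mixtures, tuned so that each destroys one more independence and restores none. Second, general distributions have called for two separate tools. Boeken et al. take openness from Lauritzen (2024), whose proof uses weak compactness in $L^2$, and they prove denseness with a measurable selection theorem. (Lin leaves openness to the reader, and computes with probabilities or densities at a point.) Third, Lin's proof of necessity imports a lemma from Lin and Zhang and leaves unstated how maximality is to be applied.

This paper deals with all three. Comparing graphs by the sets of distributions they fit makes faithful distributions unnecessary. One quadratic equation replaces both analytic tools. Necessity follows from the observation above and a one-line modification of the learner. The argument also exposes a missing hypothesis in Lin's statement and identifies the weakest one that repairs it.

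## 2 Preliminaries

The setting is that of Lin (2020). Fix real-valued variables $\mathcal O=\{X_1,\dots,X_n\}$. A **distribution** is any Borel probability measure on $\mathbb R^n$, and a **graph** is a directed acyclic graph on $\mathcal O$. The pair $(G,P)$ is a **Bayes net** if, under $P$, every variable is independent of its non-descendants given its parents.

There are finitely many statements $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$ about disjoint subsets of $\mathcal O$. Write $\mathcal I(P)$ for those true of $P$, and $\mathcal I(G)$ for those true in every Bayes net with graph $G$. Thus $(G,P)$ is a Bayes net exactly when $\mathcal I(G)\subseteq\mathcal I(P)$. It is **faithful** when equality holds. The **Markov equivalence hypothesis** $H_G$ says that the true graph $G'$ has $\mathcal I(G')=\mathcal I(G)$.

A **causal learning problem** $(\mathcal O,\mathcal S,\mathcal H)$ specifies a set $\mathcal S$ of Bayes nets, called **states**, and a set $\mathcal H$ of hypotheses, here always the Markov equivalence hypotheses. Define the **model** of $G$ by

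$$\mathcal P_G=\{P:(G,P)\in\mathcal S\},$$

and let $\mathcal P$ be the union of all models.

A **learning method** $M$ is a measurable map from finite data sequences to $\mathcal H$. It **converges to $H$ under $P$** if, on IID samples from $P$, its probability of returning $H$ tends to 1. Under any one distribution, a method converges to at most one hypothesis.

## 3 Modes of Convergence

The **domain of convergence** of $M$ is

$$\mathsf{DC}(M)=\{(G,P)\in\mathcal S: M\text{ converges to }H_G\text{ under }P\}.$$

It is **maximal** if no method has a strictly larger one.

The words **dense** and **open** refer to the metric on $\mathcal S$ that adds any metric on graphs to the total variation distance $\Delta(P,Q)=\sup_A|P(A)-Q(A)|$. There are only finitely many graphs, so sufficiently close states have the same graph. Hence $\mathsf{DC}(M)$ is dense (open) exactly when, for each $G$, its **slice** $\{P:(G,P)\in\mathsf{DC}(M)\}$ is dense (open) in $(\mathcal P_G,\Delta)$.

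## 4 Main Result: Doing without the Denseness of Faithfulness

Let $(G,P)$ and $(G,Q)$ be Bayes nets. Factor them along $G$ as $P=\bigotimes_i K_i$ and $Q=\bigotimes_i L_i$, where $K_i$ and $L_i$ are conditional distributions of $X_i$ given its parents. Their **Markov mixtures** are

$$P_t=\bigotimes_{i=1}^n\big[(1-t)K_i+tL_i\big],\qquad 0\le t\le1.$$

These can depend on the versions of $K_i$ and $L_i$. Any one choice will serve.

Lin imposes two conditions on $\mathcal S$. It is **regular** if each conditional independence statement has a test that is consistent under every $P\in\mathcal P$. It is **inclusive** if each model $\mathcal P_G$ is closed under Markov mixtures along $G$, and $\mathcal S$ is closed under graph replacements, which means that

$$\mathcal P_G=\{P\in\mathcal P:\mathcal I(G)\subseteq\mathcal I(P)\}\quad\text{for every }G.\tag{1}$$

I add one term. Call $\mathcal S$ **separating** if

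$$\mathcal P_G=\mathcal P_{G'}\neq\varnothing\quad\text{implies}\quad H_G=H_{G'}.$$

This excludes only the case in which two rival hypotheses allow exactly the same distributions.

**Theorem 1.** *Let $(\mathcal O,\mathcal S,\mathcal H)$ satisfy the hypotheses of Lin's theorem 1:*

- *the variables in $\mathcal O$ are real-valued and finite in number;*
- *the states in $\mathcal S$ are Bayes nets over $\mathcal O$, and $\mathcal S$ is inclusive and regular;*
- *$\mathcal H$ is the set of Markov equivalence hypotheses.*

*Then the following hold.*

1. (POSSIBILITY RESULT) *Some learning method has a maximal, dense, and open domain of convergence if and only if $\mathcal S$ is separating.*
2. (NECESSITY RESULT) *Every maximal, dense, and open domain of convergence contains all faithful states of $\mathcal S$.*

The proof follows the references.

## 5 More on the Statement and the Proof

### 5.1 Separation: Why It Is Needed

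Lin asserts the possibility result without qualification. Here is a counterexample.

Let $P$ be the distribution of two independent standard normal variables, and let $\mathcal S$ consist of $P$ paired with each of the three graphs on two variables. Every Markov mixture of $P$ with itself is $P$, so $\mathcal S$ is inclusive. Constant tests make it regular. Being finite, $\mathcal S$ has no dense subset but itself. A method with a dense domain would thus converge under $P$ to two different hypotheses, which is impossible.

### 5.2 Separation: Why Nothing Is Lost

The proof of Lin's lemma 4 uses the following premise.

> (W) If $\mathcal P_G\ne\varnothing$, then each statement outside $\mathcal I(G)$ is violated by some member of $\mathcal P_G$.

It is attributed there to closure under graph replacements, but that operation supplies no new distributions.

Premise (W) implies separation. Indeed, if $\mathcal P_G=\mathcal P_{G'}\neq\varnothing$, then (W) makes both $\mathcal I(G)$ and $\mathcal I(G')$ equal to the set of statements true throughout this common model. So if (W) is read into the word "inclusive", theorem 1 gives both of Lin's conclusions without qualification.

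The converse fails. Let $(X,Z)$ have any strictly positive $3\times3$ probability table on $\{0,1,2\}^2$, and put

$$Y=2\cdot 1_{\{X=0\}}+1_{\{Z=0\}}.$$

Let $\mathcal P$ be the set of these distributions, and define the models by (1).

- *The space is inclusive.* The set $\mathcal P$ consists of all distributions with a certain nine-point support. Markov mixtures preserve a common finite support, by induction along the graph.
- *It is regular.* Each independence statement is a finite list of polynomial equations in the table. Accept it at sample size $N$ when the empirical table satisfies them to within $N^{-1/4}$.
- *It is separating.* The variable $Y$ depends on each of $X$ and $Z$, both marginally and given the other, so it must be adjacent to both. Three equivalence classes remain. The collider $X\to Y\leftarrow Z$ allows the tables of rank one. The chains allow those whose block $\{1,2\}^2$ has rank one. The complete graphs allow all tables. These models are distinct.

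Yet every distribution in the collider's model satisfies $X\perp\!\!\!\perp Z\mid Y$, which the collider does not entail. So (W) fails, and the faithful states are not dense. Theorem 1 still supplies a learner, although no argument through the denseness of faithfulness could.

### 5.3 Sources of the Ideas

Markov mixtures, and counting roots along them, come from Lin (2020). Polynomial arguments for faithfulness go back to Spirtes et al. (2000) and Meek (1995). The expansion (3) below, and the quadratic expression in (2) along a mixture, appear in Boeken et al. (2026). Clause 1 of lemma 1 is the theorem of Lauritzen (2024), who credits A. Klenke; see also lemma A.1 of Cheridito and Eckstein (2023). Lemma 2 and the idea of returning the first acceptable graph on a list are adapted from Lin and Zhang (2020). All of these are proved below to the extent that they are used.

The savings come from four changes.

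1. Equation (2) holds for *any* dominating probability measure, so it also gives Lauritzen's theorem, without weak compactness.
2. Fixing $2n+1$ mixing weights *before* discarding null sets removes the measurable selection.
3. Ordering the models $\mathcal P_G$, rather than the sets $\mathcal I(G)$, removes the construction of faithful distributions and the need for (W).
4. The test that builds the learner also supplies the competitor needed for necessity.

## 6 Conclusion

Given two models of an inclusive state space, the first either lies inside the second or escapes it on an open dense set. So preferring smaller models gives a maximal, dense, and open domain of convergence, unless rival hypotheses have the same model, in which case nothing does. At a faithful state the true model is the smallest one that fits, and every method with such a domain must choose it.

## Broader Impact

The contribution is mathematical. It clarifies when one justification of standard practice in causal discovery applies.

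## Proofs

**Lemma 1 (Limits and Mixtures).** *Let $\sigma$ be a statement $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf C$.*

1. *The distributions that satisfy $\sigma$ form a closed set in total variation.*
2. *The Markov mixtures $P_t$ of $P$ and $Q$ tend to $P$ as $t\to0$. If $Q$ violates $\sigma$, then $P_t$ satisfies $\sigma$ for at most $2n$ values of $t$.*

*Proof.* Let a distribution $R$ have density $r$ with respect to a probability measure $\mu$, and write $\langle f\rangle=\mathbb E_\mu[f\mid\mathbf C]$. For any event $D$ we have Bayes' formula

$$\langle r1_D\rangle=\langle r\rangle\,R(D\mid\mathbf C)\qquad\mu\text{-a.s.},$$

because both sides are $\mathbf C$-measurable and have $\mu$-integral $R(D\cap C)$ over each $\mathbf C$-measurable event $C$.

The statement $\sigma$ requires $R(E\cap F\mid\mathbf C)=R(E\mid\mathbf C)R(F\mid\mathbf C)$, $R$-a.s., for all $\mathbf A$-measurable $E$ and $\mathbf B$-measurable $F$. An equation between $\mathbf C$-measurable functions holds $R$-a.s. exactly when it holds $\mu$-a.s. on $\{\langle r\rangle>0\}$. Multiplying by $\langle r\rangle^2$, we find that $R$ satisfies $\sigma$ if and only if, for all such $E$ and $F$,

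$$\langle r\rangle\,\langle r1_{E\cap F}\rangle-\langle r1_E\rangle\,\langle r1_F\rangle=0\qquad\mu\text{-a.s.}\tag{2}$$

For clause 1, let $R_k\to R$ with each $R_k$ satisfying $\sigma$. Take $\mu=\frac12R+\sum_{k\ge1}2^{-k-1}R_k$, and fix $E,F$. The densities converge in $L^1(\mu)$. So the four conditional expectations in (2) converge in $L^1(\mu)$, and almost surely along a common subsequence. Hence (2) passes to the limit.

For clause 2, multiply out the mixture:

$$P_t=\sum_{J\subseteq\{1,\dots,n\}}t^{|J|}(1-t)^{n-|J|}R_J,\tag{3}$$

where the distribution $R_J$ uses $L_i$ for $i\in J$ and $K_i$ otherwise. The weight of $R_\varnothing=P$ tends to 1 as $t\to0$, so $P_t\to P$.

Take $\mu$ to be the average of the $R_J$. Fix $E,F$, and fix finite versions of the four conditional expectations for each $R_J$. By linearity, the left side of (2) for $P_t$ is, at each point of $\mathbb R^n$, a polynomial in $t$ of degree at most $2n$. Suppose that $P_t$ satisfies $\sigma$ for $2n+1$ values of $t$. Outside the union of $2n+1$ null sets, the polynomial then has $2n+1$ roots, so it also vanishes at $t=1$. As $E,F$ were arbitrary, $P_1=Q$ satisfies $\sigma$. □

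**Lemma 2 (Nested Models).** *Let $\mathsf{DC}(M)$ be dense and open. If $(G',P)\in\mathsf{DC}(M)$ and $P\in\mathcal P_G\subseteq\mathcal P_{G'}$, then $H_G=H_{G'}$.*

*Proof.* By openness, $M$ converges to $H_{G'}$ under every member of $\mathcal P_{G'}$ close enough to $P$, and so under every such member of $\mathcal P_G$. By denseness, it converges to $H_G$ under one of the latter. □

*Proof of Theorem 1.* Run the finitely many tests provided by regularity, and let $T$ be the set of statements accepted. Under each $P\in\mathcal P$, the probability that $T=\mathcal I(P)$ tends to 1.

*Clause 1, "if".* List the distinct nonempty models as $\mathcal P_{G_1},\dots,\mathcal P_{G_m}$, placing subsets before their supersets. Let $M$ return $H_{G_i}$ for the least $i$ with $\mathcal I(G_i)\subseteq T$, and a fixed hypothesis if there is no such $i$. By (1), under each $P\in\mathcal P$ the method converges to $H_{G_i}$ for the least $i$ with $P\in\mathcal P_{G_i}$.

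Thus $M$ succeeds at some state $(G_i,P)$ for every $P\in\mathcal P$. A method whose domain includes $\mathsf{DC}(M)$ must then have the same limit as $M$ under every $P\in\mathcal P$, and hence the same domain. So $\mathsf{DC}(M)$ is maximal.

Let $G$ have the nonempty model $\mathcal P_{G_j}$. Then $H_G=H_{G_j}$ by separation, and $H_G\neq H_{G_i}$ for $i\ne j$ by (1). So the slice of $\mathsf{DC}(M)$ at $G$ is

$$\mathcal P_G\setminus\bigcup_{i<j}\mathcal P_{G_i}.$$

A finite intersection of open dense sets is open and dense, so it suffices to treat $\mathcal P_G\setminus\mathcal P_{G_i}$ for a single $i<j$. This set is open in $\mathcal P_G$ by (1) and clause 1 of lemma 1. By the ordering it has a member $Q$, and by (1) this $Q$ violates some $\sigma\in\mathcal I(G_i)$. For any $P\in\mathcal P_G$, the Markov mixtures $P_t$ of $P$ and $Q$ lie in $\mathcal P_G$. By clause 2 of lemma 1, they tend to $P$, and they lie outside $\mathcal P_{G_i}$ for all but finitely many $t$. So the set is dense.

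*Clause 1, "only if".* Let $\mathsf{DC}(M)$ be dense and open, and let $\mathcal P_G=\mathcal P_{G'}\ne\varnothing$. Denseness gives a state $(G',P)\in\mathsf{DC}(M)$, and lemma 2 gives $H_G=H_{G'}$.

*Clause 2.* Let $\mathsf{DC}(M)$ be maximal, dense, and open, and let $(G,P)\in\mathcal S$ be faithful. Let $M'$ return $H_G$ when $T=\mathcal I(G)$, and follow $M$ otherwise. Then $(G,P)\in\mathsf{DC}(M')$. Moreover, $M'$ succeeds at every $(G',Q)\in\mathsf{DC}(M)$:

- If $\mathcal I(Q)\ne\mathcal I(G)$, then under $Q$ the two methods agree with probability tending to 1.
- If $\mathcal I(Q)=\mathcal I(G)$, then $M'$ converges to $H_G$ under $Q$. Since $\mathcal I(G')\subseteq\mathcal I(Q)=\mathcal I(G)$, equation (1) gives $Q\in\mathcal P_G\subseteq\mathcal P_{G'}$. So $H_G=H_{G'}$ by lemma 2.

By maximality, $\mathsf{DC}(M)=\mathsf{DC}(M')$, which contains $(G,P)$. □
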